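# A SHORT PROOF OF THE DIRECTIONAL DIFFERENTIABILITY OF THE OPTIMAL VALUE FUNCTION IN INDEFINITE QUADRATIC PROGRAMMING

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of N. N. Tam's min–max formula for the directional derivative of the optimal value of a linearly constrained quadratic program in which all data are perturbed. We assume Slater's condition and strict positivity of the quadratic form on the nonzero recession directions of the feasible set. The proof rests on one identity between two Karush–Kuhn–Tucker pairs. It does not use Tam's third assumption, condition (G), which we show to be a consequence of Slater's condition.

*Key words and phrases.* Indefinite quadratic programming, optimal value function, directional derivative, Lagrange multiplier, condition (G).

## 1. Introduction

Formulas for the rate of change of an optimal value go back to the marginal value theorem of linear programming (see A. C. Williams [14]). For nonconvex programs, the Mangasarian–Fromovitz condition yields in general only upper and lower estimates (J. Gauvin and F. Dubeau [6]), and exact formulas rest on further assumptions. This note concerns quadratic programs, where the two estimates can be replaced by a single computation.

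Let $\Omega$ be the linear space of quadruples $\omega=(D,A,c,b)$, where $D$ is a symmetric $n\times n$ matrix, $A\in R^{m\times n}$, $c\in R^n$ and $b\in R^m$. To each $\omega$ corresponds the problem

$$
\min\ f(x,\omega):=c^Tx+\tfrac12x^TDx\quad\text{subject to}\quad Ax\ge b. \tag{1}
$$

We write $Sol(\omega)$ for its set of global solutions and $\varphi(\omega)\in R\cup\{\pm\infty\}$ for its optimal value. We shall consider two conditions on $\omega$:

**(i)** The system $Ax\ge b$ is regular, that is, $Az>b$ for some $z\in R^n$.

**(ii)** $Sol(D,A,0,0)=\{0\}$, that is, $v^TDv>0$ whenever $Av\ge0$ and $v\neq0$.

Tam [13, Theorem 4.1] computed the directional derivative of $\varphi$ under (i), (ii) and a condition (G) on the perturbed solutions; see also the monograph of G. M. Lee, N. N. Tam and N. D. Yen [9]. His upper estimate uses feasible directions, their linearization and linear programming duality. His lower estimate uses (G) to control a quadratic remainder. Related formulas for nonlinear programs require second-order conditions (A. Auslender and R. Cominetti [1]), Hölder behavior of solutions (L. I. Minchenko and P. P. Sakolchik [12]), or constant rank conditions (R. Janin [8], L. Guo et al. [7]). A survey is given in [2].

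We prove Tam's formula under (i) and (ii) alone. The idea is to compare the original and the perturbed problem symmetrically, so that no quadratic remainder appears. This gives the exact limit of the difference quotients along any convergent sequence of solutions and multipliers. Applying the same fact to a problem with a prescribed unique solution then gives the upper estimate. Feasible directions, the duality theorem and second-order conditions are not needed. We know of no earlier proof along these lines, nor of an earlier statement that (G) is redundant.

Several ingredients are known. Lemma 2.1 is the usual compactness argument (cf. [13, Lemmas 2.2 and 2.4] and J. Gauvin [5]). Lemma 2.2 is a perturbed form of the fact that stationary points of a quadratic program with the same active set have the same value. That fact underlies a lemma of Z.-Q. Luo and P. Tseng [10, Lemma 3.1], and a symmetric argument for it is written out by Y. Cui and J.-S. Pang [4, proof of Proposition 4]. The maximizing property of limiting multipliers in Lemma 2.3 is familiar under second-order conditions (see [2]). Adding a squared distance to isolate a solution is a standard device (see, for instance, E. J. McShane [11]).

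We use the following notation. Inequalities between vectors are componentwise. The Lagrangian of (1) is

$$
L(x,\lambda,\omega)=c^Tx+\tfrac12x^TDx-\lambda^T(Ax-b).
$$

For a feasible point $x$, the multiplier set $\Lambda(x,\omega)$ consists of all $\lambda\in R^m$ with

$$
Dx+c=A^T\lambda,\qquad \lambda\ge0,\qquad \lambda^T(Ax-b)=0. \tag{2}
$$

We call $(x,\lambda)$ an *optimal pair* of $\omega$ if $x\in Sol(\omega)$ and $\lambda\in\Lambda(x,\omega)$. The only result we quote in the proofs is the multiplier rule for linear constraints: *if $x\in Sol(\omega)$, then $\Lambda(x,\omega)\neq\emptyset$* ([3, Theorem 2.8.2]). Given a direction $\omega^0=(D^0,A^0,c^0,b^0)\in\Omega$, and if $\varphi(\omega)$ is finite, we put

$$
r(t)=\frac{\varphi(\omega+t\omega^0)-\varphi(\omega)}{t}\quad(t>0),\qquad \varphi'(\omega;\omega^0)=\lim_{t\downarrow0}r(t),
$$

the latter whenever the limit exists. The components of a parameter $\omega_k$ are denoted by $D_k,A_k,c_k,b_k$.

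Section 2 contains three lemmas. Section 3 shows that (i) implies (G), and is not needed afterwards. The formula is proved in Section 4.

## 2. Lemmas

**Lemma 2.1.** *Let $\omega$ satisfy* (i) *and* (ii)*, and let $\omega_k\to\omega$. Then, along a subsequence, there are optimal pairs $(x_k,\lambda_k)$ of $\omega_k$ converging to an optimal pair $(\bar x,\bar\lambda)$ of $\omega$. In particular, $Sol(\omega)\ne\emptyset$.*

*Proof.* Fix $z$ with $Az>b$. For large $k$, all components of $A_kz-b_k$ exceed a fixed $\delta>0$, and so the closed set

$$
C_k=\{x:\ A_kx\ge b_k,\ f(x,\omega_k)\le f(z,\omega_k)\}
$$

contains $z$. For large $k$ these sets lie in a common ball. Otherwise, along a subsequence, there would be $y_k\in C_k$ with $\|y_k\|\to\infty$ and $y_k/\|y_k\|\to v\neq0$. Dividing the two inequalities defining $C_k$ by $\|y_k\|$ and $\|y_k\|^2$ respectively, we would get $Av\ge0$ and $v^TDv\le0$, contrary to (ii).

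Let $x_k$ minimize $f(\cdot,\omega_k)$ on $C_k$. Then $x_k\in Sol(\omega_k)$ and $\{x_k\}$ is bounded. Choose $\lambda_k\in\Lambda(x_k,\omega_k)$. By (2),

$$
\delta\|\lambda_k\|\le\lambda_k^T(A_kz-b_k)=\lambda_k^TA_k(z-x_k)=(D_kx_k+c_k)^T(z-x_k), \tag{3}
$$

so $\{\lambda_k\}$ is bounded too. Pass to a subsequence with $(x_k,\lambda_k)\to(\bar x,\bar\lambda)$. In the limit, $A\bar x\ge b$ and $\bar\lambda\in\Lambda(\bar x,\omega)$.

Any $y$ with $Ay>b$ is feasible for $\omega_k$ when $k$ is large, whence $f(\bar x,\omega)\le f(y,\omega)$. Every feasible point of (1) is a limit of such points, taken on the segment joining it to $z$. Thus $\bar x\in Sol(\omega)$. □

For $p=(x,\lambda)$ and $q=(y,\mu)$ in $R^n\times R^m$, define

$$
B_\omega(p,q)=x^TDy+c^T(x+y)-\lambda^T(Ay-b)-\mu^T(Ax-b).
$$

This expression is symmetric in $p,q$ and linear in $\omega$. When $y=x$, it reduces to

$$
B_\omega\big((x,\lambda),(x,\mu)\big)=L(x,\lambda,\omega)+L(x,\mu,\omega). \tag{4}
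$$

**Lemma 2.2.** *If $p=(x,\lambda)$ is an optimal pair of $\omega$, and $q=(y,\mu)$ is an optimal pair of $\omega'=(D',A',c',b')=\omega+t\omega^0$, then*

$$
2\big[\varphi(\omega')-\varphi(\omega)\big]=t\,B_{\omega^0}(p,q)+\lambda^T(A'y-b')-\mu^T(Ax-b). \tag{5}
$$

*Proof.* By (2), $Dx+c-A^T\lambda=0$ and $b^T\lambda=x^TA^T\lambda=x^T(Dx+c)$. Hence

$$
B_\omega(p,q)+\mu^T(Ax-b)=y^T(Dx+c-A^T\lambda)+c^Tx+b^T\lambda=2\varphi(\omega).
$$

Exchanging the roles of the two pairs gives

$$
B_{\omega'}(p,q)+\lambda^T(A'y-b')=2\varphi(\omega').
$$

Subtract, and use $B_{\omega'}-B_\omega=tB_{\omega^0}$. □

**Lemma 2.3.** *Let $t_k\downarrow0$, and let optimal pairs $(x_k,\lambda_k)$ of $\omega_k=\omega+t_k\omega^0$ converge to an optimal pair $(\bar x,\bar\lambda)$ of $\omega$. Then*

$$
\lim_{k\to\infty}r(t_k)=L(\bar x,\bar\lambda,\omega^0)=\max_{\lambda\in\Lambda(\bar x,\omega)}L(\bar x,\lambda,\omega^0).
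$$

*Proof.* If a component of $A\bar x-b$ is positive, then for large $k$ so is the same component of $A_kx_k-b_k$, and that component of $\lambda_k$ vanishes. Likewise, if a component of $\bar\lambda$ is positive, then for large $k$ so is the same component of $\lambda_k$, and that component of $A_kx_k-b_k$ vanishes. Thus, for large $k$,

$$
\lambda_k^T(A\bar x-b)=0,\qquad\bar\lambda^T(A_kx_k-b_k)=0. \tag{6}
$$

Take any $\lambda\in\Lambda(\bar x,\omega)$. By (5), (6) and the inequality $\lambda^T(A_kx_k-b_k)\ge0$,

$$
2r(t_k)\ge B_{\omega^0}\big((\bar x,\lambda),(x_k,\lambda_k)\big),\qquad\text{with equality if }\lambda=\bar\lambda.
$$

By (4), the right-hand side tends to $L(\bar x,\lambda,\omega^0)+L(\bar x,\bar\lambda,\omega^0)$. The choice $\lambda=\bar\lambda$ shows that $r(t_k)\to L(\bar x,\bar\lambda,\omega^0)$. For general $\lambda$, the inequality then gives $L(\bar x,\bar\lambda,\omega^0)\ge L(\bar x,\lambda,\omega^0)$. □

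## 3. Condition (G)

Condition (G) of [13] requires that

$$
\liminf_{k\to\infty}\frac{(x_k-\bar x)^TD(x_k-\bar x)}{t_k}\ge0 \tag{7}
$$

whenever $t_k\downarrow0$, $x_k\in Sol(\omega+t_k\omega^0)$ and $x_k\to\bar x\in Sol(\omega)$. In [13, Theorem 3.1 and Proposition 4.3] it is derived from (i) together with either local uniqueness of the solutions or a Hölder estimate. Neither additional assumption is necessary.

**Theorem 3.1.** *If $\omega$ satisfies* (i)*, then* (G) *holds in every direction $\omega^0$. In fact, the quotient in* (7) *tends to $0$.*

*Proof.* Put $\omega_k=\omega+t_k\omega^0$ and choose $\lambda_k\in\Lambda(x_k,\omega_k)$. Estimate (3) requires only (i), and shows that $\{\lambda_k\}$ is bounded. It therefore suffices to consider subsequences along which $\lambda_k$ converges to some $\bar\lambda$, which necessarily lies in $\Lambda(\bar x,\omega)$.

The function $L(\cdot,\bar\lambda,\omega)$ is quadratic, with value $\varphi(\omega)$ and gradient $0$ at $\bar x$. Using the second equality in (6), we obtain for large $k$

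$$
\varphi(\omega_k)=L(x_k,\bar\lambda,\omega_k)=\varphi(\omega)+\tfrac12(x_k-\bar x)^TD(x_k-\bar x)+t_kL(x_k,\bar\lambda,\omega^0).
$$

So the quotient in (7) equals $2\,[r(t_k)-L(x_k,\bar\lambda,\omega^0)]$, which tends to $0$ by Lemma 2.3. □

## 4. Directional differentiability of the function $\varphi(\cdot)$

The next statement is [13, Theorem 4.1] with hypothesis (G) deleted.

**Theorem 4.1.** *If $\omega=(D,A,c,b)$ satisfies* (i) *and* (ii)*, then $\varphi$ is directionally differentiable at $\omega$ in every direction $\omega^0=(D^0,A^0,c^0,b^0)$, and*

$$
\varphi'(\omega;\omega^0)=\min_{x\in Sol(\omega)}\ \max_{\lambda\in\Lambda(x,\omega)}\Big[(c^0)^Tx+\tfrac12x^TD^0x+(b^0-A^0x)^T\lambda\Big]. \tag{8}
$$

*The minimum and all the maxima are attained.*

*Proof.* The expression in brackets is $L(x,\lambda,\omega^0)$. For $x\in Sol(\omega)$, let $h(x)$ be its supremum over $\lambda\in\Lambda(x,\omega)$.

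1) Choose $t_k\downarrow0$ with $r(t_k)\to\liminf_{t\downarrow0}r(t)$. By Lemmas 2.1 and 2.3, there is $\bar x\in Sol(\omega)$ such that

$$
\liminf_{t\downarrow0}r(t)=h(\bar x). \tag{9}
$$

2) Fix any $\hat x\in Sol(\omega)$ and put $\tilde\omega=(D+E,\,A,\,c-\hat x,\,b)$, where $E$ is the identity matrix. This parameter also satisfies (i) and (ii). For all $x$ and $t$,

$$
f(x,\tilde\omega+t\omega^0)=f(x,\omega+t\omega^0)+\tfrac12\|x-\hat x\|^2-\tfrac12\|\hat x\|^2,
$$

and the constraints are unchanged. It follows that

$$
Sol(\tilde\omega)=\{\hat x\},\qquad \Lambda(\hat x,\tilde\omega)=\Lambda(\hat x,\omega),
$$

and that $\varphi(\tilde\omega+t\omega^0)\ge\varphi(\omega+t\omega^0)-\frac12\|\hat x\|^2$, with equality at $t=0$. Hence the difference quotient $\tilde r$ of $\varphi$ at $\tilde\omega$ in direction $\omega^0$ satisfies $\tilde r(t)\ge r(t)$.

Apply Lemmas 2.1 and 2.3 to $\tilde\omega$, whose only solution is $\hat x$. They show that the supremum $h(\hat x)$ is attained, and that every sequence $t_k\downarrow0$ has a subsequence along which $\tilde r(t_k)\to h(\hat x)$. Therefore

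$$
\limsup_{t\downarrow0}r(t)\le\lim_{t\downarrow0}\tilde r(t)=h(\hat x). \tag{10}
$$

Taking $\hat x=\bar x$ in (10) and comparing with (9), we see that $\varphi'(\omega;\omega^0)$ exists and equals $h(\bar x)$. Since (10) holds for every $\hat x\in Sol(\omega)$, the point $\bar x$ minimizes $h$. This is (8). □

We illustrate (8) on a problem in which neither the solutions nor the multipliers are unique.

**Example 4.1.** Let $\omega+t\omega^0$ describe the problem of minimizing $x_1+x_1x_2$ subject to

$$
x_1\ge tx_2,\qquad x_1\ge t(1-x_2),\qquad x_1\le1,\qquad 0\le x_2\le1.
$$

At $t=0$ the feasible set is the unit square, conditions (i) and (ii) hold, and the solutions are the points $(0,s)^T$ with $0\le s\le1$. At such a point the multipliers are given by $\lambda_1,\lambda_2\ge0$ and $\lambda_1+\lambda_2=1+s$, the other components being zero. The bracket in (8) equals $\lambda_1s+\lambda_2(1-s)$, so

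$$
\varphi'(\omega;\omega^0)=\min_{0\le s\le1}(1+s)\max\{s,1-s\}=\tfrac34 .
$$

Indeed, minimizing first over $x_1$ gives $\varphi(\omega+t\omega^0)=3t/4$ for $0\le t\le1$.

Here the gradients $(1,-t)^T$ and $(1,t)^T$ of the first two constraints have rank $1$ at $t=0$ and rank $2$ for $t>0$. Thus (i) and (ii) do not imply the constant rank conditions of [7] and [8].
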